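# The Optimal Iteration–Measurement Trade-off of K-fold Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** K-fold Orthogonal Matching Pursuit (KOMP) selects $K$ atoms per iteration at the cost of one matrix-vector product. This paper determines how many Gaussian measurements are needed to recover a random sparse signal exactly in $R$ iterations. For a signal of length $N$ with about $T\le N^{0.99}$ Gaussian coefficients, the answer is of order $T^{1/(1-(2/3)^R)}\log N$, uniformly for $R$ up to a small multiple of $T$. KOMP attains this number. No algorithm that forms $R$ matrix-vector products does better, even with unlimited computation and free access to $N^{0.99}$ columns of its choice. In particular, with order $T\log N$ measurements, $\log_{3/2}\log T+O(1)$ iterations are necessary and sufficient, whereas earlier guarantees for greedy pursuits call for order $\log T$. We also show that KOMP keeps this speed down to about 21.4% of the measurements required by Basis Pursuit, below which every algorithm needs order $T$ products. The results extend to other coefficient distributions.

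## 1. Introduction

Orthogonal Matching Pursuit (OMP) recovers a sparse signal $x$ from measurements

$$y=\Phi x \tag{1.1}$$

by selecting one column of the $M\times N$ matrix $\Phi$ at a time. Each selection requires a pass over the whole matrix, so a $T$-sparse signal costs at least $T$ passes. The natural remedy is to select $K$ columns per pass. This algorithm is known as KOMP, generalized OMP, or orthogonal multi-matching pursuit.

Maleh [14] analyzed both algorithms under the restricted isometry property (RIP) and raised two issues that such an analysis cannot settle. First, he regarded speed and accuracy as competing uses of a large $K$, and gave up the former to obtain the latter. Second, having seen KOMP beat its competitors on Gaussian signals, he predicted that an average case theory would rank these pursuits highly. The RIP theory has since been sharpened considerably [15],[22],[24],[25], and there are average case guarantees for OMP [11],[18],[21],[23]. These works do not determine how few passes suffice for a typical signal, or whether another algorithm could use fewer.

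This paper answers both questions. We find the whole trade-off between passes and measurements, up to constant factors, and prove that KOMP is optimal at every point of it. Section 2 describes the model and earlier work. Section 3 analyzes KOMP. Section 4 proves matching lower bounds for arbitrary algorithms, and Section 5 compares the two.

## 2. Preliminaries

All vectors are real, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\Lambda$ for the support of $x$, $\mathbb R^S$ for the vectors supported on $S$, and $P_V,P_V^\perp$ for the projections onto a subspace $V$ and its orthogonal complement. The matrix $\Phi$ has independent $\mathcal N(0,1)$ entries, is independent of $x$, and has $M\le N$ rows.

**Definition 1:** Let $\beta>0$. A density $f$ is *$\beta$-regular* if it has finite variance, is positive and continuously differentiable away from zero with $|(\log f)'(a)|\le C(|a|+1/|a|)$, and lies between two positive multiples of $|a|^{\beta-1}$ for $0<|a|\le1$. A *random signal* has independent entries, each drawn from $f$ with probability $T/N$ and equal to zero otherwise.

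Gaussian and Laplace coefficients have $\beta=1$. Rayleigh magnitudes with random signs have $\beta=2$. For $X\sim f$, put

$$b=1+\frac\beta2,\qquad G(u)=\mathbb P(|X|\le u),\qquad F(u)=\mathbb E\big[X^2\,1_{|X|\le u}\big],\qquad \gamma=\sup_{u>0}\frac{F(u)}{u^2}. \tag{2.1}$$

On bounded ranges of $u$ we have $G(u)\asymp u^\beta$ and $F(u)\asymp u^{2b}$, and the upper bounds hold for all $u$. In the Gaussian case, $b=3/2$ and $\gamma\approx0.214$. We let $\Lambda_u=\{j:0<|x_j|\le u\}$.

Throughout, $\theta\in(0,1)$ is fixed and $T\le N^{1-\theta}$ is a sufficiently large integer. The symbol $o(1)$ refers to $T\to\infty$. Positive constants $c,C$ may change from line to line. They may depend on $f$, $\theta$ and any parameter declared fixed, but never on $T,M,N$ or $R$.

| TABLE I: K-FOLD ORTHOGONAL MATCHING PURSUIT |
|---|
| **INPUTS:** $y$, $\Phi$, batch size $K$, number of iterations $R$. |
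| **PROCEDURE:** Set $S_0=\emptyset$ and $r_0=y$. For $t=0,\dots,R-1$, stopping early if $r_t=0$: |
| – Let $J_t$ index the $K$ entries of $\Phi^\top r_t$ outside $S_t$ that are largest in magnitude. |
| – Set $S_{t+1}=S_t\cup J_t$ and $r_{t+1}=y-\Phi_{S_{t+1}}\Phi_{S_{t+1}}^\dagger y$. |
| **OUTPUT:** The least squares estimate on the selected columns. |

The output is almost surely exact once $\Lambda\subseteq S_t$ and $|S_t|\le M$. We compare KOMP with the following class.

**Definition 2:** A *$(q,p)$-algorithm* receives $y$. In any adaptive order, it reads at most $p$ columns of $\Phi$ and forms at most $q$ products $\Phi v$ or $\Phi^\top\psi$ with arbitrary real vectors. It may be randomized, may know $f$ and $T$, and may perform any measurable computation.

Thus $R$ iterations of KOMP form an $(R,RK)$-algorithm. For suitable $q$ and $p$, the class also contains CoSaMP, iterative thresholding, message passing, and first order solvers for Basis Pursuit.

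Under the RIP, KOMP is known to finish in $\max\{T,8T/K\}$ iterations [22],[24]. Xu [24] obtains $O(\log T)$ iterations when the non-zero coefficients have comparable magnitudes, which excludes Gaussian coefficients. For those, the linear convergence of CoSaMP and Hard Thresholding Pursuit gives $O(\log T)$ iterations [4],[16]. Stagewise OMP [10] is run for a fixed number of stages and is supported by a large-system Gaussian approximation.

Takeuchi [19] derives a state evolution and a reconstruction threshold for a fixed number of iterations of Bayesian message passing with sublinear sparsity. The constant $\gamma$ is a threshold of that kind, and we claim no novelty for its form. Lower bounds are known for a fixed number of iterations of separable first order methods [6], and for the matrix-vector complexity of linear systems without sparsity [5],[8]. The $\log\log$ bounds of [17] concern adaptively chosen *measurements*, which is a different problem.

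Our main result (Theorems 2 and 5) is that the number of measurements needed for exact recovery with $R$ products is of order

$$M_R=T^{\,1/(1-b^{-R})}\log N,\qquad 1\le R\le cT. \tag{2.2}$$

We use three standard estimates. A standard Gaussian vector in $\mathbb R^k$ has norm at most $\sqrt k+s$, except with probability $e^{-s^2/2}$. The singular values of an $\ell\times k$ standard Gaussian matrix lie between $\sqrt\ell-\sqrt k-s$ and $\sqrt\ell+\sqrt k+s$, each bound failing with probability at most $e^{-s^2/2}$ [7]. A binomial variable with mean $\mu$ reaches $a$ with probability at most $(e\mu/a)^a$.

## 3. K-fold Orthogonal Matching Pursuit

We need two lemmas. The first is the usual Gaussian conditioning principle [2],[3], which follows by induction on the number of products.

**Lemma 1:** Suppose products $\Phi v$ and $\Phi^\top\psi$ are formed adaptively, and let $V$ and $U$ be the spans of the vectors $v$ and $\psi$. Given the history, $P_U^\perp\Phi P_V^\perp$ is a standard Gaussian map from $V^\perp$ to $U^\perp$.

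When $x$ is fixed, we count $y=\Phi x$ as one of the products. The second lemma describes KOMP even after it has selected incorrect atoms. Its use of orthogonal increments of the residual is related to the analyses in [11] and [12]. Let $x^t$ be the part of $x$ outside $S_t$, and define

$$E_t=\|x^t\|^2,\qquad h_t=\frac{M}{\|r_t\|^2},\qquad z_t=\frac{\Phi^\top r_t}{\|r_t\|^2}.$$

**Lemma 2:** Fix $x$. There are independent standard Gaussian vectors $g_0,g_1,\ldots\in\mathbb R^N$ and standard Gaussian matrices $H_t$ of size $(M-tK-1)\times K$ such that the following holds while $E_t>0$ and $(t+1)K<M$. Outside $S_t$,

$$z_t=\mu_tx+w_t,\qquad w_t=\sqrt{\frac{h_t}{M}}\sum_{s\le t}a_{t,s}\,g_s,\qquad \mu_tE_t=1-\langle w_t,x^t\rangle, \tag{3.1}$$

where the random weights satisfy $\sum_s a_{t,s}^2=1$. If also $E_{t+1}>0$, then

$$h_{t+1}-h_t\le\frac{M}{\sigma_{\min}(H_t)^2}\,|z_t|_t^2,\qquad\text{where}\quad |z|_t^2=\|z_{J_t}\|^2+\frac{\langle z_{J_t},x_{J_t}\rangle^2}{E_{t+1}}. \tag{3.2}$$

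*Proof.* Almost surely $r_t\ne0$. Put $\bar r_t=r_t/\|r_t\|^2$ and $\bar r_{-1}=0$. For $s\le t$ we have $\langle r_s,r_t\rangle=\|r_t\|^2$, so $\langle\bar r_s,\bar r_t\rangle=\|\bar r_s\|^2$. The increments $d_s=\bar r_s-\bar r_{s-1}$ are therefore orthogonal, and $\sum_{s\le t}\|d_s\|^2=h_t/M$.

We may suppose that KOMP forms $\Phi^\top d_s$ in place of $\Phi^\top r_s$. By Lemma 1, the projection of this vector onto $(\mathbb R^{S_s}+\mathbb Rx)^\perp$ equals that of $\|d_s\|g_s$ for a fresh Gaussian vector $g_s$, whose remaining components we supply independently. Outside $S_s$, the two vectors differ by a multiple of $x$. Summing over $s$ gives the first two identities in (3.1). The third follows from $\langle z_t,x^t\rangle=\langle\bar r_t,y\rangle=1$.

Now write $J=J_t$, and let $W$ be the orthogonal complement of $y$ and the columns in $S_t$. It is orthogonal to $d_0,\dots,d_t$, and $P_W\Phi x^t=0$. For $a\in\mathbb R^J$, the component of $a$ orthogonal to $x^t$ has squared norm $a^\top\Sigma a$, where $\Sigma=I-x_Jx_J^\top/E_t$. Lemma 1 therefore gives $P_W\Phi_J=H_t\Sigma^{1/2}$ in an orthonormal basis of $W$. Hence

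$$\|r_{t+1}\|^2=\min_{a\in\mathbb R^J}\Big\{(1-\langle z_t,a\rangle)^2\|r_t\|^2+\|H_t\Sigma^{1/2}a\|^2\Big\}.$$

Since $\Sigma^{-1}=I+x_Jx_J^\top/E_{t+1}$, we have $|\langle z_t,a\rangle|\le|z_t|_t\,\|\Sigma^{1/2}a\|$. Applying Cauchy–Schwarz to $1=(1-\langle z_t,a\rangle)+\langle z_t,a\rangle$ at the minimizer gives

$$1\le\|r_{t+1}\|^2\Big(\|r_t\|^{-2}+\sigma_{\min}(H_t)^{-2}|z_t|_t^2\Big),$$

which is (3.2). □

Our first theorem shows that each iteration finds every coefficient that stands out from the energy still missing.

**Theorem 1:** Let $x$ be a fixed signal with at most $K$ non-zero entries, and let $M\ge5000K\log N$. With probability at least $1-3/N$, every iteration $t+1\le\log N$ of KOMP selects all $j\notin S_t$ with

$$x_j^2>2304\,\frac{E_t\log N}{M}. \tag{3.3}$$

*Proof.* Consider the matrix whose columns are the first $\lfloor\log N\rfloor$ vectors $g_s$. With probability at least $1-3/N$, all of its rows have norm at most $3\sqrt{\log N}$, all relevant $H_t$ satisfy $\sigma_{\min}(H_t)^2\ge M/2$, and $h_0E_0\le2$. In particular,

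$$\|w_t\|_\infty\le3\sqrt{h_t\log N/M}. \tag{3.4}$$

Assume inductively that $h_tE_t\le16$. Then $\|w_t\|_\infty\le\omega:=12\sqrt{\log N/(ME_t)}$, so any $K$ entries of $w_t$ have norm at most $\frac12E_t^{-1/2}$. By (3.1), $\frac12\le\mu_tE_t\le\frac32$.

If $j$ satisfies (3.3), then $\mu_t|x_j|>2\omega$. The $j$th entry of $z_t$ thus exceeds in magnitude every entry outside $\Lambda$. As $|\Lambda|\le K$, the index $j$ is selected. It follows that $E_{t+1}\le E_t/2$.

If $E_{t+1}>0$, then $|z_t|_t^2\le\|(z_t)_{J_t}\|^2E_t/E_{t+1}\le4/E_{t+1}$. Now (3.2) gives $h_{t+1}E_{t+1}\le8+8$, which closes the induction. □

For a random signal, lowering the threshold reduces both the size and the number of the missing coefficients. The convergence is therefore superlinear.

**Theorem 2:** Fix $\delta>0$ and let $x$ be a random signal. For every $R\ge1$, if $M\ge CM_R$, then KOMP with $K=2T$ recovers $x$ within $R$ iterations with probability at least $1-\delta$.

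*Proof.* We may assume $R\le\log N$, since $M_{\lfloor\log N\rfloor}\le2T\log N$. As $u$ decreases, $|\Lambda_u|/G(u)$ is a martingale with mean $T$. By Doob's inequality and the law of large numbers, there is a constant $C_0\ge1$ such that, with probability at least $1-\delta/2$,

$$|\Lambda|\le2T,\qquad\|x\|^2\le C_0T,\qquad|\Lambda_u|\le C_0Tu^\beta\quad\text{for all }u>0. \tag{3.5}$$

Put $Q=2304\,C_0T\log N/M$, $u_0=1$ and $u_{t+1}^2=Qu_t^{2b}$. Then $E_0\le C_0Tu_0^{2b}$. If $E_t\le C_0Tu_t^{2b}$, Theorem 1 gives $\Lambda\setminus S_{t+1}\subseteq\Lambda_{u_{t+1}}$, and so $E_{t+1}\le C_0Tu_{t+1}^{2b}$. Solving the recursion, we obtain

$$|\Lambda\setminus S_R|\le C_0Tu_R^\beta=C_0T\,Q^{\,b^R-1}. \tag{3.6}$$

Since $M_R=T^{1/(b^R-1)}\cdot T\log N$ and $b^R-1\ge b-1$, the right side is less than one when $M\ge CM_R$. □

The constants above are generous. With a smaller batch, KOMP is equally fast at the best possible constant.

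**Theorem 3:** Fix $\rho>\gamma$ and $\delta>0$. There is a $\kappa>0$ such that, if $M\ge2\rho T\log(N/T)$, then KOMP with $K=\lceil\kappa T\rceil$ recovers a random signal within $\log_b\log T+C$ iterations with probability at least $1-\delta$.

*Proof.* Put $L=\log(N/T)\ge\theta\log N$. Choose $\epsilon>0$ with $\gamma(1+\epsilon)^8\le(1-3\epsilon)\rho$. We follow the first $R_0=\lceil2\log_b\log T\rceil$ iterations. Note that $R_0=o(L)$ and $R_0K=o(M)$. With probability at least $1-\delta$, we have (3.4), (3.5) and the following, uniformly in $t<R_0$ and $u>0$:

1. $h_0E_0=1+o(1)$ and $\sigma_{\min}(H_t)^2=(1+o(1))M$.
2. $\|x_{\Lambda_u}\|^2\le TF(u)+o(T)$.
3. The rows of $[g_0,\dots,g_{R_0-1}]$ indexed by $\Lambda$ form a matrix of norm at most $2\sqrt T$.
4. Only $o(T)$ rows of $[g_0,\dots,g_{R_0-1}]$ have norm above $(1+\epsilon)\sqrt{2L}$.

Item 4 holds because each row exceeds that norm with probability at most $e^{-(1+\epsilon)L}=o(T/N)$.

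Assume inductively that $h_sE_s\le(1+\epsilon)^2$ for $s\le t$. By item 3, $\|(w_t)_\Lambda\|^2=o(1/E_t)$, so $\mu_tE_t=1+o(1)$. Put $u_t^2=2LE_t/M\le E_t/(\rho T)$. KOMP ranks the entries of $x+w_t/\mu_t$, and the entries of $w_t/\mu_t$ are bounded in magnitude by

- $Cu_t$ everywhere, by (3.4);
- $(1+\epsilon)^3u_t$ at all but $o(T)$ indices, by item 4;
- $\epsilon u_t$ at all but $o(T)$ indices of $\Lambda$, by item 3.

Call an unselected index *strong* if $|x_j|>(1+\epsilon)^4u_t$. There are two types of iteration.

*Type A: at least $K$ indices are strong.* All but $o(T)$ of them outrank all but $o(T)$ of the incorrect indices. Thus $J_t$ contains only $o(T)$ incorrect indices, and $\|(w_t)_{J_t}\|^2=o(1/E_t)$. There are at most $4/\kappa$ such iterations.

*Type B: fewer than $K$ indices are strong.* For a constant $C_1$ independent of $\kappa$, an index with $|x_j|>C_1u_t$ outranks all indices that are not strong, so it is selected. By item 2, for small $\kappa$,

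$$E_{t+1}\le\gamma(1+\epsilon)^8Tu_t^2+KC_1^2u_t^2+o(T)\le(1-2\epsilon)E_t+o(T). \tag{3.7}$$

By (3.5), we also have

$$E_{t+1}/T\le C(E_t/T)^b. \tag{3.8}$$

Use (3.8) when $E_t/T$ is below a small constant and (3.7) otherwise. In both cases $E_{t+1}\le(1-\epsilon)E_t$. Moreover, (3.4) gives $\|(w_t)_{J_t}\|^2\le C\kappa/E_t$.

To close the induction, suppose $E_{t+1}>0$ and put $\Delta_t=1/E_{t+1}-1/E_t$. Direct calculation gives $|x|_t^2=E_t^2\Delta_t$ and $|w_t|_t^2\le\|(w_t)_{J_t}\|^2+o(\Delta_t)$. By (3.2) and the triangle inequality,

$$h_{t+1}-h_t\le(1+\epsilon+o(1))\Delta_t+\frac C\epsilon\|(w_t)_{J_t}\|^2 .$$

In a type B iteration, $1/E_t\le\Delta_t/\epsilon$. Summing over all iterations so far yields

$$h_{t+1}E_{t+1}\le1+\epsilon+C\kappa/\epsilon^2+o(1),$$

with $C$ independent of $\kappa$. This is at most $(1+\epsilon)^2$ if $\kappa$ is small.

Finally, $O(1)$ iterations of type B bring $E_t/T$ below any given constant. By (3.8), a further $\log_b\log T+O(1)$ of them make $C_0T(C_1u_t)^\beta<1$. By (3.5), the next one selects all remaining indices of $\Lambda$. The total, including type A, is less than $R_0$. □

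## 4. General Recovery Algorithms

We now show that no algorithm can improve on (3.3) by more than a constant factor. Two features of the model need care. An algorithm can combine dense products with column reads to isolate new directions in $\mathbb R^N$. In addition, each transposed product supplies an exact linear equation for $x$.

The first lemma handles the former by trading a few dense observations for reads of individual entries. Its proof combines Topkis's monotonicity argument [20] with the telescoping used for Bayesian online regression [13].

**Lemma 3:** Let $p,q\ge1$ and $\eta>0$. Suppose a procedure observes $o_i=\langle v_i,x\rangle+\eta g_i$, with fresh $g_i\sim\mathcal N(0,1)$, along adaptively chosen orthonormal vectors $v_i$. Suppose their span always has the form $\mathbb R^S\oplus V'$ with $|S|\le p$ and $\dim V'\le q$. The procedure may make other observations as well.

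Then the $o_i$ can be generated instead by a rule that reads at most $2p$ entries of $x$, so that for every $\|x\|\le2N$ the original probability of any event is at most $2(1+4N^2/\eta^2)^q$ times its new probability.

*Proof.* Put $s=2N$. Let $\tilde x\sim\mathcal N(0,s^2I)$ be a surrogate signal, let $g$ be an independent standard Gaussian vector, and set $O_V=P_V(\tilde x+\eta g)$. For an index set $B$, consider the conditional mutual information

$$I(V,B)=I(\tilde x;O_V\mid\tilde x_B)=\tfrac12\log\det\big(I+s^2\eta^{-2}P_{B^c}P_VP_{B^c}\big),$$

where $P_{B^c}$ projects onto $\mathbb R^{B^c}$. Put $I_0=\frac q2\log(1+s^2/\eta^2)$ and

$$\Theta(V)=\min_B\{I(V,B)+I_0|B|/p\}. \tag{4.1}$$

Let $V_i$ be the span of $v_1,\dots,v_i$. The choice $B=S$ shows that $\Theta(V_i)\le2I_0$. Hence every minimizer has at most $2p$ elements.

The minimizers can be chosen to be nested. Indeed, let $B$ and $B'$ be minimizers for $V_{i-1}$ and $V_i$. The entries of $\tilde x$ are independent and $O_{V_{i-1}}$ is a function of $O_{V_i}$, so

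$$\begin{aligned}I(V_{i-1},B\cap B')-I(V_{i-1},B)&=I(\tilde x_{B\setminus B'};O_{V_{i-1}},\tilde x_{B\cap B'})\\&\le I(\tilde x_{B\setminus B'};O_{V_i},\tilde x_{B'})=I(V_i,B')-I(V_i,B\cup B').\end{aligned}$$

The left side is at least $I_0|B\setminus B'|/p$ because $B$ is a minimizer. Thus $B\cup B'$ is a minimizer for $V_i$. We obtain minimizers $\emptyset=B_0\subseteq B_1\subseteq\cdots$, with $B_i$ determined before $o_i$ is observed.

For fixed $v_1,\dots,v_i$, the surrogate density of $(o_1,\dots,o_i)$ given $\tilde x_B=x_B$ is

$$\pi_{i,B}=(2\pi\eta^2)^{-i/2}\exp\Big(-I(V_i,B)-\tfrac12Q_i(B)+\tfrac{\|x_B\|^2}{2s^2}\Big),$$

where

$$Q_i(B)=\min_{z:\,z_B=x_B}\Big\{\sum_{l\le i}\frac{(o_l-\langle v_l,z\rangle)^2}{\eta^2}+\frac{\|z\|^2}{s^2}\Big\}.$$

The new rule reads $x_{B_i}$ and draws $o_i$ from the conditional density $\pi_{i,B_i}/\pi_{i-1,B_i}$. We have

$$I(V_i,B_i)-I(V_{i-1},B_i)\le\Theta(V_i)-\Theta(V_{i-1}),\qquad Q_{i-1}(B_i)\ge Q_{i-1}(B_{i-1}).$$

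After $\ell$ observations, the product of these densities is therefore at least $(2\pi\eta^2)^{-\ell/2}\exp(-2I_0-\frac12Q_\ell(B_\ell))$. Taking $z=x$ in $Q_\ell$ shows that this is at least $e^{-2I_0-1/2}$ times the product of the original densities. All other factors in the law of the run are unchanged. □

**Lemma 4:** Fix $\epsilon\in(0,1)$ and $c_1,C_1>0$. Let $x$ be a random signal, and suppose $1\le p\le N^{1-\theta}$, $n\ge1$, $TG(u)\le2n$ and $\Gamma u^2\le2(1-\epsilon)\log(N/p)$. A procedure adaptively observes vectors $m_ix+g_i$, with fresh standard Gaussian $g_i$ and $\sum m_i^2\le\Gamma$. It also adaptively reads at most $C_1p$ entries of $x$. Then it reads $c_1n$ or more indices of $\Lambda_u$ with probability at most $N^{-cn}$.

*Proof.* The observations can be realized as rescaled increments of a Brownian motion with drift $x$ on $[0,\Gamma]$. Given its endpoint, the path is independent of $x$. We may thus give the procedure $Z=\sqrt\Gamma x+g$ instead. Given $Z$, the entries of $x$ are still independent.

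Put $L=\log(N/p)$ and $z_0^2=2(1-\epsilon/2)L$. Then $z_0-\sqrt\Gamma u\ge\frac\epsilon4\sqrt{2L}$. The number of $j\in\Lambda_u$ with $|Z_j|>z_0$ is therefore binomial with mean at most $2ne^{-\epsilon^2L/16}$.

For any amplitude, the likelihood ratio against $x_j=0$ is at most $e^{Z_j^2/2}$. If $|Z_j|\le z_0$, then

$$\mathbb P(j\in\Lambda_u\mid Z)\le\frac{4n}Ne^{z_0^2/2}=\frac{4n}pe^{-\epsilon L/2}.$$

The number of these indices of $\Lambda_u$ that are read is dominated by a binomial variable with mean at most $4C_1ne^{-\epsilon L/2}$. Both means are at most $nN^{-c}$. The binomial tail bound at $c_1n/2$ finishes the proof. □

Now consider a $(q,p)$-algorithm. A *right query* is a product $\Phi v$ or a column read, and a *left query* is a product $\Phi^\top\psi$. After $t$ queries, let $V_t$ and $U_t$ be the spans of the right and left query vectors, and let $S_t$ index the columns read. Then $V_t=\mathbb R^{S_t}\oplus V_t'$, an orthogonal sum with $\dim V_t'\le q$. We measure progress by

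$$D_t=\operatorname{dist}(x,V_t).$$

Call $x$ *typical* if $|\Lambda|\le2T$, $\|x\|\le N$, and $|x_j|\ge N^{-2/\beta}$ on $\Lambda$. A random signal is typical with probability $1-o(1)$. The following is the converse of Theorem 1.

**Theorem 4:** Fix $0<\epsilon\le1/2$. Let $T\le p\le N^{1-\theta}$, $M\ge\epsilon T\log N$, $0<u\le1/\epsilon$, $d>0$ and $n=TG(u)$. Suppose

$$\frac{Mu^2}{d^2}\le2(1-\epsilon)\log\frac Np,\qquad1\le q\le cn. \tag{4.2}$$

For any $(q,p)$-algorithm, the probability that $x$ is typical and the following statement fails is at most $C/n$:

> For every $t$, if $\operatorname{dist}(x,V)\ge d$ at the time of each left query among the first $t$ queries, then $D_t^2\ge(1-\epsilon)TF(u)$.

*Proof.* We may assume that the algorithm is deterministic and makes no redundant queries. By linearity, we may regard each new query as a unit vector orthogonal to $V$ or to $U$, as appropriate. The *transcript* $\tau_t$ consists of $y$ and the first $t$ answers. It determines $S_{t+1}$ and $V_{t+1}$.

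**Step 1: Progress exposes small coefficients.** We have $c_0nu^2\le TF(u)\le nu^2$ for a constant $c_0>0$. By Chebyshev's inequality, except with probability $C/n$,

$$n/2\le|\Lambda_u|\le2n,\qquad\|x_{\Lambda_u}\|^2\ge(1-\epsilon/4)TF(u). \tag{4.3}$$

Put $c_1=c_0\epsilon/4$ and let $\alpha>0$ be a small constant. Take an $\alpha u$-net, containing zero, of the ball of radius $N$ in $V_t'$. For each net point $w$, form the set

$$B_w=S_t\cup\{j:|w_j|>\alpha u\}.$$

Let $\mathcal B_t$ list those sets of size at most $p+(2+4/\alpha^2)T$. Since $n\ge1$, we have $u\ge N^{-C}$, and so $|\mathcal B_t|\le N^{Cq}$. Say that $x$ is *$u$-exposed* at time $t$ if some set in $\mathcal B_t$ contains at least $c_1n$ indices of $\Lambda_u$. This does not happen at time zero.

We claim that if $x$ is typical, satisfies (4.3), and is not $u$-exposed at time $t$, then

$$|\Lambda\setminus S_t|\ge q+1,\qquad D_t^2\ge(1-\epsilon)TF(u). \tag{4.4}$$

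The first inequality holds because $S_t\in\mathcal B_t$ and $q\le cn$. Suppose the second fails, and let $w$ be the net point nearest to $P_{V_t'}x$. Outside $S_t$, the vector $x-w$ has norm at most $D_t+\alpha u\le2u\sqrt n$. Thus at most $4n/\alpha^2$ entries of $w$ outside $\Lambda$ exceed $\alpha u$, and $B_w\in\mathcal B_t$. It follows that

$$\sqrt{(1-\epsilon/2)TF(u)}\le\|x_{\Lambda_u\setminus B_w}\|\le D_t+\alpha u+\alpha u\sqrt{2n}.$$

For small $\alpha$ this is a contradiction, which proves (4.4).

Let $\mathcal E_t$ be the event that:

- $x$ is typical and satisfies (4.3);
- $x$ is first $u$-exposed at time $t+1$;
- $\operatorname{dist}(x,V)\ge d$ at each left query among the first $t$ queries.

There are at most $2N$ queries, so it suffices to show $\mathbb P(\mathcal E_t)\le3N^{-2}$. We fix $t$ and omit it from the notation.

**Step 2: Removing the exact equations.** Let the columns of $\Psi$ be the left query vectors, and put $A=\Psi^\top\Phi$. The equations in question are $Ax=\Psi^\top y$. Let $\mathcal G$ be the event

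$$\|A\|\le N,\qquad\|\Phi P_V\|\le N,\qquad\|y\|\le N^2,\qquad\det(A_\Lambda A_\Lambda^\top)\ge N^{-6q}.$$

Suppose $|\Lambda\setminus S|\ge q+1$ just before a left query. Then some unit vector in $\mathbb R^\Lambda$ is orthogonal to $V$, to $x$, and to all earlier rows of $A$. By Lemma 1, its inner product with the new row is standard normal. So, except with probability $N^{-3}$, the new row of $A_\Lambda$ is at distance at least $N^{-3}$ from the span of the earlier ones. The determinant is the product of the squares of these distances. Together with the usual bound on $\|\Phi\|$, this gives $\mathbb P(\mathcal E\setminus\mathcal G)\le2N^{-2}$.

On $\mathcal E$, the numbers $u$, $d$, $D_t$ and the non-zero $|x_j|$ are all at least $N^{-C}$. Choose $\sigma=N^{-C'}$ with $C'$ large, and then $\eta=N^{-C''}$ with $C''$ much larger. Define a *smoothed experiment* $\mathbb P'$ by running the same algorithm on

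$$y=\Phi Y+\sigma_Ye,\qquad Y=x+\eta g.$$

Here $g$ and $e$ are independent standard Gaussian vectors, and $\sigma_Y\in[\sigma,2\sigma]$ is the least value for which $\|Y\|^2+\sigma_Y^2\in\sigma^2\mathbb Z$.

Let $\mathcal E'$ be the event that $\|x\|\le2N$, that $x$ is $(u+\eta)$-exposed at time $t+1$ (with the same list and the same count $c_1n$), and that $\operatorname{dist}(x,V)\ge d-\eta$ at each left query among the first $t$ queries. We claim that

$$\mathbb P(\mathcal E\cap\mathcal G)\le N^{Cq}\,\mathbb P'(\mathcal E',\ \|g\|\le N). \tag{4.5}$$

Let $\nu$ be the measure on transcripts obtained by giving $y$ Lebesgue measure and answering queries from an independent Gaussian matrix. Let $\varphi_s$ denote the $\mathcal N(0,s^2I)$ density on the relevant space. For $z\in\mathbb R^N$, put

$$D(z)=\operatorname{dist}(z,V),\qquad\xi(z)=P_U^\perp(y-\Phi P_Vz).$$

Averaging $\varphi_{\sigma_Y}(y-\Phi Y)$ over the unseen block of $\Phi$ shows that under $\mathbb P'$, given $(x,g)$, the transcript has $\nu$-density

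$$\varphi_{\sigma_Y}(\Psi^\top y-AY)\;\varphi_{\tilde D}(\xi(Y)),\qquad\tilde D^2=D(Y)^2+\sigma_Y^2. \tag{4.6}$$

Under $\mathbb P$, given $\Lambda$, and on the set where $D(x)>0$ and $A_\Lambda$ has full row rank, the joint law of the transcript and the signal is

$$\nu(d\tau)\,\det(A_\Lambda A_\Lambda^\top)^{-1/2}\,\varphi_{D(x)}(\xi(x))\prod_{j\in\Lambda}f(x_j)\;dx. \tag{4.7}$$

Here $dx$ is Lebesgue measure on the affine space $\{x\in\mathbb R^\Lambda:Ax=\Psi^\top y\}$.

We verify (4.7) by induction. Before any query, it says that $y\sim\mathcal N(0,\|x\|^2I)$. At each later stage, given $x$, the unseen block of $\Phi$ is Gaussian conditioned to map $P_V^\perp x$ to $\xi(x)$. The answer to a right query therefore has density $\varphi_{D_{\rm new}}(\xi_{\rm new})/\varphi_D(\xi)$ relative to its law under $\nu$, as required. The answer $a$ to a left query $\psi$ has its $\nu$-law multiplied by

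$$\frac{\delta_0(\langle a,x\rangle-\langle\psi,y\rangle)}{\varphi_D(\langle\psi,\xi\rangle)},$$

where $\delta_0$ is the Dirac mass. The denominator removes the $\psi$ component from $\varphi_D(\xi)$. By the coarea formula, the constraint can be integrated in $x$ instead of in $a$. This restricts $x$ to the new affine space and divides by the distance of $a_\Lambda$ from the earlier rows, which updates the determinant. Thus (4.7) holds.

Now take $(x,\tau)\in\mathcal E\cap\mathcal G$. Let $\Delta$ lie in the ball of radius $\eta$ in the row space of $A_\Lambda$, and let $\|g\|\le N$. Then $(x+\Delta,\tau)\in\mathcal E'$. Put $Y=x+\Delta+\eta g$. By the choice of $\sigma$ and $\eta$:

- $\prod_{j\in\Lambda}f(x_j+\Delta_j)\ge\frac12\prod_{j\in\Lambda}f(x_j)$, by Definition 1;
- the first factor in (4.6) is at least one, since $\|\Psi^\top y-AY\|\le2\eta N^2\le\sigma$;
- the second factor is at least $\frac12\varphi_{D(x)}(\xi(x))$, since $D(x)\ge N^{-C}$ and $\|\xi(x)\|\le2N^2$.

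The map $(x,\Delta)\mapsto x+\Delta$ is an orthogonal change of variables. The ball has volume at least $N^{-Cq}$, and $\|g\|\le N$ has probability at least $1/2$. Integrating and using the determinant bound proves (4.5).

**Step 3: The total signal-to-noise ratio is about $M/d^2$.** Work under $\mathbb P'$, given $Y$, and put $\zeta=\xi(Y)/\tilde D^2$. Apply Lemma 1 to the matrix $[\Phi,e]$ and the vector $(Y,\sigma_Y)$. Given the past, the new parts of the answers have the laws

$$P_U^\perp\Phi v\sim\mathcal N\Big(o\,\zeta,\ \big(1-o^2/\tilde D^2\big)P_U^\perp\Big),\qquad o=\langle v,Y\rangle, \tag{4.8}$$

$$P_V^\perp\Phi^\top\psi\sim\mathcal N\Big(mP_V^\perp Y,\ P_V^\perp-\frac{P_V^\perp YY^\top P_V^\perp}{\tilde D^2}\Big),\qquad m=\langle\psi,\zeta\rangle. \tag{4.9}$$

Consider $\Xi=\zeta+\sum_im_i\psi_i$, summed over the left queries so far. Its terms are orthogonal, so $\sum m_i^2\le\|\Xi\|^2$. Initially $\Xi\sim\mathcal N(0,\tilde D^{-2}I)$. A left query does not change $\Xi$. A right query replaces $\tilde D^2$ by $\tilde D^2-o^2$ and $\xi$ by $\xi-oP_U^\perp\Phi v$. By (4.8), it adds to $\Xi$ a centered Gaussian vector with covariance $(\tilde D_{\rm new}^{-2}-\tilde D^{-2})P_U^\perp$.

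Put $\tilde d=d-2\eta N$. On $\mathcal E'\cap\{\|g\|\le N\}$, every left query is made while $\tilde D\ge\tilde d$. If the initial $\tilde D$ is smaller than $\tilde d$, there are no such queries. Otherwise, stop just before a query would make $\tilde D<\tilde d$. Given $Y$, this is known before the answer is drawn.

The variances telescope, so the stopped vector satisfies $\mathbb Ee^{\langle z,\Xi\rangle}\le e^{\|z\|^2/(2\tilde d^2)}$ for every $z$. Averaging over a Gaussian $z$ gives

$$\mathbb Ee^{s\tilde d^2\|\Xi\|^2}\le(1-2s)^{-M/2},\qquad0<s<1/2.$$

With $\Gamma=(1+\epsilon/4)M/\tilde d^2$, Chernoff's bound yields

$$\mathbb P'\Big(\mathcal E',\ \|g\|\le N,\ \sum m_i^2>\Gamma\Big)\le e^{-cM}\le N^{-cn}. \tag{4.10}$$

**Step 4: Simulation without the matrix.** Define a third experiment $\mathbb P''$. A simulator guesses the initial $\tilde D^2$ uniformly from $\sigma^2\mathbb Z\cap(0,10N^2]$ and draws $y\sim\mathcal N(0,\tilde D^2I)$. It keeps track of $\xi$ and $\tilde D$, and answers queries as follows.

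- For a right query, it observes $o=\langle v,x\rangle+\eta\langle v,g\rangle$ and samples from (4.8). It halts if $o^2\ge\tilde D^2$.
- For a left query, it computes $m$ and halts if $\sum m_i^2$ would exceed $\Gamma$. Otherwise it observes $mx+g'$ with fresh standard Gaussian noise, adds an independent $\mathcal N(0,I/N)$ vector, and projects onto $V^\perp$.

Suppose $\|x\|\le2N$, $\|g\|\le N$ and $\sum m_i^2\le\Gamma$. The guess is correct with probability at least $N^{-C}$, and then $y$ and the answers to right queries have the correct conditional laws. The density of (4.9) is at most $\tilde D/\sigma$ times that of $\mathcal N(mP_V^\perp Y,P_V^\perp)$. The latter is at most

$$(1+1/N)^{N/2}\exp\big(Nm^2\|Y-x\|^2/2\big)\le3$$

times the simulator's density. There are at most $q$ left queries, so

$$\mathbb P'\Big(\mathcal E',\ \|g\|\le N,\ \sum m_i^2\le\Gamma\Big)\le N^{Cq}\,\mathbb P''(\mathcal E'). \tag{4.11}$$

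Under $\mathbb P''$, the vector $g$ enters only through the numbers $\langle v,g\rangle$, which are fresh standard normal variables. Lemma 3 thus replaces the observations $o$ by $2p$ reads of $x$, at the cost of a factor $N^{Cq}$. At the cost of another such factor, we choose a set from $\mathcal B_{t+1}$ at random and read it.

By (4.2), $\Gamma(u+\eta)^2\le2(1-\epsilon/2)\log(N/p)$. Also $TG(u+\eta)\le2n$. Lemma 4 now gives $\mathbb P''(\mathcal E')\le N^{Cq-cn}$. Combining this with (4.5), (4.10) and (4.11),

$$\mathbb P(\mathcal E)\le2N^{-2}+N^{Cq-cn}.$$

These constants do not depend on the constant in (4.2). Taking that constant small enough gives $\mathbb P(\mathcal E)\le3N^{-2}$. □

Iterating Theorem 4 gives the lower bounds. A *batch* is a sequence of left queries with no right query between them.

**Theorem 5:** Let $x$ be a random signal.

**(a)** Put $\lambda=C\max\{1,M/(T\log N)\}$ and $n_R=T\lambda^{1-b^R}$. Suppose a $(q,N^{1-\theta})$-algorithm makes its left queries in at most $R$ batches, and $q+1\le cn_R$. Then with probability at least $1-C/n_R-o(1)$, its output satisfies

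$$\|x-\hat x\|^2\ge cT\,(n_R/T)^{1+2/\beta}. \tag{4.12}$$

**(b)** Fix $\delta>0$. If $1\le R\le cT$ and $M\le cM_R$, then every $(R,N^{1-\theta})$-algorithm recovers $x$ with probability at most $\delta$.

**(c)** Fix $0<\rho<\gamma$. If $M\le\lceil2\rho T\log(N/T)\rceil$, then every $(cT,TN^c)$-algorithm has $\|x-\hat x\|^2\ge cT$ with probability $1-o(1)$.

*Proof.* Append the product $\Phi\hat x$ to the algorithm, so that $\|x-\hat x\|$ is at least the final value of $D_t$. We may also increase $M$, since an algorithm can ignore rows.

(a) Assume $M\ge T\log N$, and take $\epsilon=1/2$ and $p=N^{1-\theta}$. Define

$$u_0=1,\qquad u_i^2=u_{i-1}^{2b}/\lambda,\qquad d_i^2=TF(u_i)/2.$$

Then $TG(u_i)\asymp Tu_i^\beta=n_i$. Moreover,

$$\frac{Mu_i^2}{d_{i-1}^2}\le\frac{CM}{\lambda T}\le\theta\log N$$

if the constant in $\lambda$ is large. Apply Theorem 4 to the pairs $(d,u)=(N,u_0)$ and $(d_{i-1},u_i)$ for $1\le i\le R$. The $n_i$ decrease at least geometrically, so the failure probabilities sum to at most $C/n_R+o(1)$.

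The first application gives $D_t\ge d_0$ until the first batch begins. Left queries do not change $D_t$. By induction, $D_t\ge d_i$ until batch $i+1$ begins. The final distance is therefore at least $d_R$, which gives (4.12).

(b) Put $a=T^{1/(b^R-1)}$, so that $M_R=aT\log N$. Let $a_0$ be a large constant. If $a\ge a_0$ and $M\le M_R/a_0$, then $n_R\ge(a_0/C)^{b^R-1}$. For large $a_0$, this exceeds any prescribed multiple of $R+1$, uniformly in $R\ge1$. Part (a) then applies.

If $a<a_0$, put $\epsilon=\theta F(1)/4$. For small $c$, we may increase $M$ to $\lceil\epsilon T\log N\rceil$. Theorem 4 applies with $u=1$ and $d^2=(1-\epsilon)TF(1)$. Its conclusion now reproduces its hypothesis, so $D_t\ge d$ for all $t$ by induction, with probability $1-o(1)$.

(c) Take $M=\lceil2\rho T\log(N/T)\rceil$ and choose $u$ with $F(u)>\rho u^2$. For small $\epsilon$, put $p=T(N/T)^\epsilon$ and $d^2=(1-\epsilon)TF(u)$. The hypotheses of Theorem 4 hold, with $\theta/2$ in place of $\theta$. As in (b), $D_t\ge d$ for all $t$ with probability $1-o(1)$. □

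These bounds remain valid when independent noise is added to $y$, since an algorithm could add such noise itself.

## 5. Comparison of Results

Theorem 2 and Theorem 5(b) together establish (2.2). Table II lists the exponent of $T$ in the optimal number of measurements.

**TABLE II: THE EXPONENT $1/(1-b^{-R})$**

| Iterations $R$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Gaussian or Laplace | 3 | 1.800 | 1.421 | 1.246 | 1.152 | 1.018 |
| Rayleigh magnitudes | 2 | 1.333 | 1.143 | 1.067 | 1.032 | 1.001 |

No fixed number of iterations suffices with $O(T\log N)$ measurements, but ten come very close. This is consistent with the use of about ten stages in [10]. When $M$ is of order $T\log N$, our results determine the number of products up to an additive constant above the threshold.

**Corollary 1:** Fix $\rho>0$ and let $M=\lceil2\rho T\log(N/T)\rceil$. Let $q^*$ be the least $q$ for which some $(q,M)$-algorithm recovers a random signal with probability at least $1/2$. Then

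$$q^*=\begin{cases}\log_b\log T+O(1),&\rho>\gamma,\\ \Theta(T),&\rho<\gamma.\end{cases} \tag{5.1}$$

In the first case, KOMP attains the bound.

*Proof.* The first case follows from Theorem 3 and Theorem 5(a), because $n_R\ge\sqrt T$ when $R\le\log_b\log T-C$. In the second case, the lower bound is Theorem 5(c). For the upper bound, obtain $2T$ rows of $\Phi$ by left queries and search for the sparsest solution of those equations. When $|\Lambda|<2T$, it is almost surely $x$. □

Basis Pursuit has its threshold at $\rho=1$ [1],[9]. For Gaussian coefficients, KOMP therefore succeeds with about 4.67 times fewer measurements, and does so in the optimal number of passes.

Theorem 5(a) also limits what parallelism can achieve. With $O(T\log N)$ measurements, an algorithm that forms $T^{0.99}$ products in each round still needs $\log_b\log T-O(1)$ rounds.

These statements count passes over $\Phi$ and do not charge for least squares on the selected columns. That work takes $O(M(RK)^2)$ operations, which is less than one dense pass when $(RK)^2\ll N$. The results are asymptotic, and the constants other than $b$ and $\gamma$ have not been optimized.

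## 6. Conclusion

For Gaussian measurements of random sparse signals, KOMP achieves the best trade-off between passes and measurements available to any algorithm, up to constant factors. Speed and accuracy stop competing after $\log_b\log T+O(1)$ iterations: from there up to a small multiple of $T$, further products do not lower the measurement threshold. In this setting, the favorable average case ranking predicted in [14] holds against every algorithm that accesses the matrix through products and column reads. The proofs rely on Gaussian conditioning, and the corresponding questions for partial Fourier matrices are not addressed here.
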